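\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algo}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pw}{\mathbb{P}_n^w}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\title{An Elementary Proof of Bayesian/Frequentist Duality\\ for the Linked Bayesian Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sabbagh and Stephens on the posterior distribution of a targeted parameter under the Linked Bayesian Bootstrap. Their proof draws on the limit theory of the exchangeable bootstrap. We replace that theory by one identity and one characteristic function. The identity says that a Bayesian bootstrap draw is a Dirichlet average of ordinary empirical measures of sizes $1,\ldots,n$, so that its uniform law of large numbers reduces to the convergence of a Ces\`aro mean. Under the original assumptions we obtain both asymptotic expansions and the common normal limit, with the posterior converging in probability. The original statement also asserts almost sure convergence of the posterior. We show that this is false under those assumptions, and prove it under two further conditions, neither of which can be omitted.
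\end{abstract}

\section{Introduction}

A parameter is often defined by an estimating equation that contains a second unknown, which has to be estimated first. A treatment effect adjusted for a fitted propensity score is the standard case. For such problems, \citet{Stephens2023} proposed the Linked Bayesian Bootstrap, in which one vector of Dirichlet weights is shared by the two stages. \citet[Theorem 4.2]{Sabbagh2026} showed that the resulting posterior, centred at the two-step estimator, has the same normal limit as that estimator centred at the truth. This duality gives credible intervals their asymptotic coverage.

Their assumptions are weak: only first derivatives are involved, and these are only asked to form a Glivenko-Cantelli class with continuous means. The difficulty is that this hypothesis concerns the empirical measure, whereas the conclusion concerns a randomly weighted one. The usual passage between the two is the general theory of the exchangeable bootstrap. Our purpose is to show that for Dirichlet weights the passage takes a few lines. The resulting proof uses no bootstrap limit theorem, multiplier inequality, symmetrization, Donsker property or result on two-step estimators.

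One clause of the theorem needs correction. The convergence of the posterior is stated to hold almost surely, but under the stated assumptions it holds in general only in probability. We prove the theorem in that form with no added hypothesis, and then supply conditions under which the almost sure clause is true.

Section \ref{Background} gives the two facts about Dirichlet weights that we need. Section \ref{Linked} describes the procedure and the existing approaches to its analysis. The asymptotic results are stated in section \ref{Asymptotics}, and section \ref{Examples} contains the counterexamples. Assumptions and proofs are in the supplementary material, whose first three proofs make up the whole argument for the duality theorem.

\section{The Bayesian Bootstrap and Empirical Measures}\label{Background}

Let $O_1,O_2,\ldots$ be independent with common law $P_O$. Let $w=(w_1,\ldots,w_n)$ be independent of the data, with the $\text{Dir}(1,\ldots,1)$ law $P_W$, that is, the uniform law on the simplex. We write $P_{OW}$ for the joint law and $\E_W$ for expectation over the weights with the data held fixed. The empirical measure and the Bayesian bootstrap measure of \citet{Rubin1981} are
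\[
\Pn=\frac1n\sum_{i=1}^n\delta_{O_i}\qquad\text{and}\qquad \Pw=\sum_{i=1}^n w_i\,\delta_{O_i}.
\]
We put $Qf=\int f\,dQ$ and $\|Q\|_\F=\sup_{f\in\F}|Qf|$, and $|\cdot|$ is the Euclidean norm. A conditional law given the data is said to converge in probability, or almost surely, when its bounded Lipschitz distance from the limit tends to zero in that sense.

\subsection{An Average of Empirical Measures}

Let $\pi$ be the permutation that sorts the weights, $w_{\pi(1)}>\cdots>w_{\pi(n)}$, and set $w_{\pi(n+1)}=0$. Define
\[
v_k=k\{w_{\pi(k)}-w_{\pi(k+1)}\}\qquad\text{and}\qquad
\mathbb{P}_k^\pi=\frac1k\sum_{i=1}^k\delta_{O_{\pi(i)}}.
\]
Thus $\mathbb{P}_k^\pi$ is the unweighted empirical measure of the $k$ most heavily weighted observations.

\begin{theorem}\label{ThmMixture}
The permutation $\pi$ is uniform, $(v_1,\ldots,v_n)$ is $\text{Dir}(1,\ldots,1)$ and independent of $\pi$, and
\begin{equation}\label{mixture}
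\Pw=\sum_{k=1}^n v_k\,\mathbb{P}_k^\pi .
\end{equation}
Consequently, $\|\Pw-P_O\|_\F=o_{P_{OW}}(1)$ for every $P_O$-Glivenko-Cantelli class $\F$.
\end{theorem}

Each $\mathbb{P}_k^\pi$ is distributed as $\mathbb{P}_k$, and each $v_k$ has mean $1/n$. The expected error of $\Pw$ is therefore at most the average of the expected errors of $\mathbb{P}_1,\ldots,\Pn$.

The ingredients are classical. Summation by parts along ordered multipliers is the device behind the multiplier inequalities; see \citet{Gine1984}, \citet[sections 2.9 and 3.6]{Vaart1996} and \citet{Han2019}. The law of $v$ is the normalized spacings property of \citet{Renyi1953}, in the form used by \citet{Durbin1961}. The last assertion of the theorem is also known. What we point out is that, taken together, these two ingredients give an exact identity that makes the general inequality unnecessary.

\subsection{The Posterior of a Mean}

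The second fact is due to \citet{Lo1987}. We include a direct proof, which uses the familiar representation of Dirichlet weights by exponential variables.

\begin{theorem}\label{ThmMean}
Let $f$ be vector-valued with $P_O|f|^2<\infty$. Then the conditional law of $\sqrt n(\Pw-\Pn)f$ converges almost surely to $\mathcal N\{0,\Var f(O)\}$.
\end{theorem}

\section{Linked Estimating Equations}\label{Linked}

\subsection{The Linked Bayesian Bootstrap}

The targeted parameter $\theta_0\in\mathbb R^p$ and the nuisance parameter $h_0\in\mathbb R^q$ satisfy
\[
\E\,m(O;\theta_0,h_0)=0\qquad\text{and}\qquad \E\,u(O;h_0)=0,
\]
where $m$ and $u$ take values in $\mathbb R^p$ and $\mathbb R^q$. A posterior draw is produced as follows.

\begin{algo}[Linked Bayesian Bootstrap; \citealp{Stephens2023,Sabbagh2026}]\leavevmode
\begin{enumerate}
\item Generate $w\sim\text{Dir}(1,\ldots,1)$.
\item Solve $\Pw u(\cdot\,;h)=0$ for $h$, and call the root $\hat h_{n,BB}$.
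\item With the same $w$, solve $\Pw m(\cdot\,;\theta,\hat h_{n,BB})=0$ for $\theta$, and return the root $\hat\theta_{n,BB}$.
\end{enumerate}
\end{algo}

\noindent Replacing $\Pw$ by $\Pn$ gives the frequentist estimators $\hat h_n$ and $\hat\theta_n$. Let $M_{\theta_0}$, $M_{h_0}$ and $U_{h_0}$ be the expectations of $\partial m/\partial\theta^\top$, $\partial m/\partial h^\top$ and $\partial u/\partial h^\top$ at the true parameter values. With $m_0=m(\cdot\,;\theta_0,h_0)$ and $u_0=u(\cdot\,;h_0)$, set
\begin{equation}\label{defV}
\lambda=m_0-M_{h_0}U_{h_0}^{-1}u_0\qquad\text{and}\qquad
V=M_{\theta_0}^{-1}\,P_O(\lambda\lambda^\top)\,M_{\theta_0}^{-\top}.
\end{equation}

\subsection{Existing Approaches}

\citet{Sabbagh2026} take the frequentist expansion from \citet{Newey1994}, and obtain the weighted one by successive Taylor expansions. For the behaviour of the weighted averages they refer to \citet{Praestgaard1993} and \citet{Vaart1996}. In their section 4.5 they also stack $m$ and $u$ into a single system, as \citet{Newey1984} did for two-step estimators, and appeal to a general bootstrap theorem for estimating equations.

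General theorems of that kind carry additional hypotheses. The one in \citet[section 10.3]{Kosorok2008} requires a Donsker class. \citet{Chatterjee2005} use second derivatives of the estimating function, and take their central limit theorem from \citet{Praestgaard1993}. The results of \citet{Newton1994} and \citet{Lyddon2019} concern a single smooth objective function. One may also regard the weighted estimator as an ordinary estimator for the pairs formed by observations and independent weights \citep{Jin2001,Ma2005}. The Glivenko-Cantelli hypothesis must then be transferred to those pairs, for instance by the preservation theorem of \citet{Vaart2000}.

We keep the stacking and the classical mean value argument. The saving is in the probabilistic input, which is reduced to Theorems \ref{ThmMixture} and \ref{ThmMean}.

\section{Asymptotic Results}\label{Asymptotics}

\subsection{Bayesian and Frequentist Duality}

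The following is Theorem 4.2 of \citet{Sabbagh2026}, with the mode of convergence in (c) corrected.

\begin{theorem}\label{ThmDuality}
Under Assumption \ref{assMain}, the following hold:
\begin{enumerate}
\item[(a)]
\[
\sqrt n(\hat\theta_n-\theta_0)=-M_{\theta_0}^{-1}\frac1{\sqrt n}\sum_{i=1}^n\lambda(O_i)+o_{P_O}(1).
\]
\item[(b)]
\[
\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)=-M_{\theta_0}^{-1}\sqrt n\sum_{i=1}^n\Big(w_i-\frac1n\Big)\lambda(O_i)+o_{P_{OW}}(1).
\]
\item[(c)] The law of $\sqrt n(\hat\theta_n-\theta_0)$ converges to $\mathcal N(0,V)$. The conditional law of the leading term in (b) converges to $\mathcal N(0,V)$ almost surely, and that of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ converges to $\mathcal N(0,V)$ in probability.
\end{enumerate}
\end{theorem}

Following \citet{Henmi2004}, Sabbagh and Stephens write the asymptotic variance of $\hat\theta_n$ as
\begin{equation}\label{HE}
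\Sigma-M_{\theta_0}^{-1}M_{h_0}\Omega M_{h_0}^\top M_{\theta_0}^{-\top},
\end{equation}
where $\Sigma=M_{\theta_0}^{-1}P_O(m_0m_0^\top)M_{\theta_0}^{-\top}$ and $\Omega=U_{h_0}^{-1}P_O(u_0u_0^\top)U_{h_0}^{-\top}$. This expression belongs to the setting in which $u$ is the score for $h$, where the information identities $P_O(m_0u_0^\top)=-M_{h_0}$ and $P_O(u_0u_0^\top)=-U_{h_0}$ hold. These give $P_O(\lambda u_0^\top)=0$, and taking variances in $m_0=\lambda+M_{h_0}U_{h_0}^{-1}u_0$ shows that \eqref{HE} equals $V$. Outside that setting \eqref{defV} must be used: for $m=h-\theta$ and $u=O-h$, expression \eqref{HE} equals $-\Var O$.

\subsection{Almost Sure Duality}

There are two obstacles to almost sure convergence of the posterior. First, consistency in probability allows a wrong root to be selected infinitely often. Secondly, $\sqrt n(\hat\theta_n-\theta_0)$ is typically unbounded along the data sequence, so errors that are small relative to it need not vanish. One must therefore expand about $\hat\theta_n$, whereas Assumption \ref{assMain} provides a derivative in $h$ only at $\theta_0$. Assumption \ref{assAS} removes these two obstacles.

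\begin{theorem}\label{ThmAS}
Under Assumptions \ref{assMain} and \ref{assAS}, the remainder in Theorem \ref{ThmDuality}(b) is $o_{P_W}(1)$ for almost every data sequence. Hence the conditional law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ converges to $\mathcal N(0,V)$ almost surely.
\end{theorem}

\subsection{The Plug-In Method}

The same argument gives Theorem 4.1 of \citet{Sabbagh2026}, in which the nuisance estimate is not reweighted.

\begin{theorem}\label{ThmPlugin}
Suppose that $\sqrt n(\hat h-h_0)=\sqrt n\,\Pn\psi+o_{P_O}(1)$, where $P_O\psi=0$ and $P_O|\psi|^2<\infty$. Let $\check\theta_n$ and $\check\theta_{n,BB}$ be consistent roots of $\Pn m(\cdot\,;\theta,\hat h)=0$ and $\Pw m(\cdot\,;\theta,\hat h)=0$. Under the conditions on $m$ in Assumption \ref{assMain},
\begin{align*}
\sqrt n(\check\theta_n-\theta_0)&=-M_{\theta_0}^{-1}\sqrt n\,\Pn(m_0+M_{h_0}\psi)+o_{P_O}(1),\\
\sqrt n(\check\theta_{n,BB}-\check\theta_n)&=-M_{\theta_0}^{-1}\sqrt n(\Pw-\Pn)m_0+o_{P_{OW}}(1).
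\end{align*}
\end{theorem}

\section{Counterexamples}\label{Examples}

Each example below satisfies Assumption \ref{assMain} and one of the two parts of Assumption \ref{assAS}, and in each the posterior fails to converge with probability one. In both, $O=(X,Y)$ has independent coordinates, $X\sim\mathcal N(0,1)$, $u=X-h$ and $\theta_0=h_0=0$. The information identities hold, so \eqref{defV} and \eqref{HE} agree. We write $\bar X,\bar Y$ for the means under $\Pn$ and $\bar X_w,\bar Y_w$ for those under $\Pw$, so that $\hat h_n=\bar X$ and $\hat h_{n,BB}=\bar X_w$.

\subsection{Selection of the Root}

Let $Y$ be uniform on $[-1,1]$ and $m=Y-\sin\theta$. Choose the roots
\[
\hat\theta_n=\arcsin\bar Y\qquad\text{and}\qquad
\hat\theta_{n,BB}=\arcsin\bar Y_w+2\pi\,\mathbf 1\{|Y_n|\le 1/n\}.
\]
The events $\{|Y_n|\le1/n\}$ have probability $1/n$, so both roots are consistent in probability. Assumption \ref{assMain} and part 1 of Assumption \ref{assAS} hold. These events are independent, so by the Borel-Cantelli lemma infinitely many occur almost surely. On each of them, $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)\ge\pi\sqrt n$ for every $w$.

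\subsection{A Unique and Strongly Consistent Root}

Let $Y\sim\mathcal N(0,1)$. For $0<|h|\le c=\exp(-e^4)$, define
\[
\ell(h)=\{\log\log(1/|h|)\}^{1/2},\qquad \chi(h)=\ell(h)\log|h|,\qquad g(h)=1+\frac{\sin\chi(h)}{\ell(h)}.
\]
Put $g(0)=1$, and $g(h)=g(c)$ for $|h|>c$. Then $g$ is continuous with values in $[1/2,3/2]$. Take $m=Y-\theta/g(h)$, so that $\partial m/\partial\theta=-1/g(h)$ and $m(O;0,h)=Y$. The roots are unique:
\[
\hat\theta_n=\bar Yg(\bar X)\qquad\text{and}\qquad\hat\theta_{n,BB}=\bar Y_wg(\bar X_w).
\]
By Theorem \ref{ThmMean}, the conditional law of $(Z_n,Z_n')=\sqrt n(\bar X_w-\bar X,\bar Y_w-\bar Y)$ converges almost surely to that of two independent standard normal variables $(Z,Z')$. In particular, Assumption \ref{assMain} and part 2 of Assumption \ref{assAS} hold, with $V=1$. We have
\begin{equation}\label{split}
\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)=g(\bar X_w)Z_n'+\sqrt n\,\bar Y\{g(\bar X+Z_n/\sqrt n)-g(\bar X)\}.
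\end{equation}

Let $b_n=(\log\log n)^{1/2}$. The law of the iterated logarithm in the plane \citep{Finkelstein1971} states that, almost surely, the limit points of $\sqrt n(\bar X,\bar Y)/b_n$ form the closed disc of radius $\sqrt2$ about the origin. For almost every data sequence we may therefore choose a subsequence along which $\sqrt n(\bar X,\bar Y)/b_n\to(1,1)$ and $\chi(\bar X)$ converges modulo $2\pi$, say to $\alpha$. Along it, uniformly for $h=\bar X+t/\sqrt n$ with $t$ bounded,
\[
h\sim\frac{b_n}{\sqrt n},\qquad \ell(h)\sim b_n\sim\sqrt n\,\bar Y,\qquad
\chi'(h)=\frac1h\Big\{\ell(h)+\frac1{2\ell(h)}\Big\}\sim\sqrt n .
\]
Hence $\chi(h)=\chi(\bar X)+t+o(1)$, and the conditional law of \eqref{split} converges along the subsequence to the law of
\[
Z'+\sin(\alpha+Z)-\sin\alpha .
\]
This law has variance greater than one, so it is not $\mathcal N(0,V)$.

\section{Discussion}

The duality for the Linked Bayesian Bootstrap rests on two elementary properties of the uniform law on the simplex. Its normalized spacings are again uniform, which transfers the Glivenko-Cantelli hypothesis to the weighted measure. It is also the law of normalized exponential variables, which gives the normal limit. After that, the estimator and the posterior draw are two instances of one deterministic inequality. The link between the stages enters only through the fact that both equations are solved under the same measure.

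The argument is specific to Dirichlet weights and does not replace the general theory for other resampling schemes. The distinction drawn in section \ref{Examples} has a precedent in the bootstrap delta method, whose almost sure version is stated under a stronger form of differentiability than the version in probability \citep[section 3.9.3]{Vaart1996}. Asymptotic coverage of credible intervals needs only convergence in probability, so that conclusion of \citet{Sabbagh2026} is unaffected.

\vspace{0.3in}
\appendix
\begin{center}
\textsc{Supplementary Material}
\end{center}

\noindent\textbf{Conventions.}
Let $D_k=D_k(O_1,\ldots,O_k)$ denote $\|\mathbb P_k-P_O\|_\F$, or its least measurable majorant if it is not measurable. Such majorants commute with coordinate projections \citep[section 1.2]{Vaart1996}. As usual, $\F$ is Glivenko-Cantelli if $D_k\to0$ almost surely, and a supremum is $o_P(1)$ if some measurable majorant is.

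For a Glivenko-Cantelli class every $D_k$ is integrable. Indeed, the identity $\delta_{O_n}=n\Pn-(n-1)\mathbb P_{n-1}$ gives $D_1(O_n)\le n(D_n+D_{n-1})=o(n)$ almost surely. The second Borel-Cantelli lemma then gives $P_OD_1<\infty$, and $D_k\le\mathbb P_kD_1$ almost surely.

\begin{proof}[Proof of Theorem \ref{ThmMixture}]
The coefficient of $\delta_{O_{\pi(i)}}$ on the right of \eqref{mixture} is
\[
\sum_{k\ge i}v_k/k=w_{\pi(i)},
\]
which proves the identity. This formula also inverts the map $w\mapsto v$. On each of the $n!$ congruent pieces of the simplex where $\pi$ is constant, that map is therefore a linear bijection onto the whole simplex, up to boundaries. Hence $\pi$ is uniform, and $v$ is uniform given $\pi$.

By \eqref{mixture}, $\|\Pw-P_O\|_\F$ is at most $\Delta_n=\sum_kv_kD_k(O_{\pi(1)},\ldots,O_{\pi(k)})$. Let $C_n=1\wedge n^{-1}\sum_{k\le n}D_k$, which tends to zero almost surely. Since $\E(v_k\mid\pi)=1/n$, Jensen's inequality gives
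\begin{equation}\label{cesaro}
\E_W(1\wedge\Delta_n)\le\frac1{n!}\sum_\pi C_n(O_{\pi(1)},\ldots,O_{\pi(n)}).
\end{equation}
The right side has expectation $\E\,C_n$, which tends to zero by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMean}]
Write $w_j=\xi_j/(n\bar\xi)$, where $\xi_1,\ldots,\xi_n$ are independent standard exponential variables with average $\bar\xi$. For a vector $t$, put $x_j=t^\top\{f(O_j)-\Pn f\}/\sqrt n$. Then $\sum_jx_j=0$ and
\[
t^\top\sqrt n(\Pw-\Pn)f=\bar\xi^{-1}\sum_j\xi_jx_j.
\]
By the strong law, almost surely and for all $t$, we have $\sum_jx_j^2\to s^2=t^\top\Var f(O)\,t$. Also $\max_j|x_j|\to0$, because convergence of $\Pn|f|^2$ forces $\max_{j\le n}|f(O_j)|^2/n\to0$. For such data,
\[
\E_W\exp\Big(\mathrm i\sum_j\xi_jx_j\Big)=\prod_j\frac1{1-\mathrm ix_j}
=\exp\Big\{-\frac12\sum_jx_j^2+O\Big(\sum_j|x_j|^3\Big)\Big\}\to e^{-s^2/2}.
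\]
Since $\bar\xi\to1$ in probability, L\'evy's continuity theorem and Slutsky's lemma finish the proof.
\end{proof}

\begin{assumption}[Assumptions for Theorem \ref{ThmDuality}]\label{assMain}
Parts 2 to 4 restate Assumption 3 of \citet{Sabbagh2026}. Part 1 is their standing framework, in which the second moments are implicit in the use of $\Sigma$ and $\Omega$.
\begin{enumerate}
\item The functions $m_0$ and $u_0$ have mean zero and finite variance, and the four estimators are measurable roots of their equations.
\item As $(\theta,h)$ ranges over a cube $N$ centred at $(\theta_0,h_0)$, the entries of
\[
\frac{\partial m(\cdot\,;\theta,h)}{\partial\theta^\top},\qquad
\frac{\partial m(\cdot\,;\theta_0,h)}{\partial h^\top},\qquad
\frac{\partial u(\cdot\,;h)}{\partial h^\top}
\]
form a $P_O$-Glivenko-Cantelli class $\F$, and their expectations are continuous in $(\theta,h)$.
\item The matrices $M_{\theta_0}$ and $U_{h_0}$ are invertible.
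\item Both $(\hat\theta_n,\hat h_n)$ and $(\hat\theta_{n,BB},\hat h_{n,BB})$ converge to $(\theta_0,h_0)$ in $P_{OW}$-probability.
\end{enumerate}
\end{assumption}

\begin{proof}[Proof of Theorem \ref{ThmDuality}]
Put $\eta=(\theta,h)$, $d=p+q$, and
\[
a_\eta=\begin{pmatrix}m(\cdot\,;\theta,h)\\ u(\cdot\,;h)\end{pmatrix},\qquad
a_0=a_{\eta_0},\qquad
A=\begin{pmatrix}M_{\theta_0}&M_{h_0}\\0&U_{h_0}\end{pmatrix}.
\]
The matrix $A$ is invertible, and the first $p$ coordinates of $A^{-1}a_0$ are $M_{\theta_0}^{-1}\lambda$. Let $\omega(r)$ be the supremum of the changes in the expectations of part 2 between $\eta_0$ and points of $N$ within distance $r$ of it. Then $\omega(r)\to0$ as $r\to0$.

Let $Q$ be a finitely supported probability measure and let $\eta\in N$. Move from $\eta_0$ to $\eta$ one coordinate at a time, changing the coordinates of $h$ first. At each move, apply the scalar mean value theorem to each component of $Qa_\eta$. This gives $Qa_\eta-Qa_0=\tilde A(\eta-\eta_0)$, where the lower left block of $\tilde A$ is zero. Because $\theta=\theta_0$ while $h$ moves, every other entry is $Qf$ for a derivative $f\in\F$ evaluated within $|\eta-\eta_0|$ of $\eta_0$. Comparing $\tilde A$ with $A$ entry by entry, we find
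\begin{equation}\label{linear}
|Qa_\eta-Qa_0-A(\eta-\eta_0)|\le d\,\big\{\|Q-P_O\|_\F+\omega(|\eta-\eta_0|)\big\}\,|\eta-\eta_0|.
\end{equation}

Now let $(Q,\eta)$ be either $(\Pn,\hat\eta_n)$ or $(\Pw,\hat\eta_{n,BB})$. In both cases $Qa_\eta=0$, and $\eta\in N$ with probability tending to one. By consistency and Theorem \ref{ThmMixture}, the factor in braces is $o_{P_{OW}}(1)$, so
\begin{equation}\label{root}
|Qa_0+A(\eta-\eta_0)|\le o_{P_{OW}}(1)\,|\eta-\eta_0|.
\end{equation}
With probability tending to one this forces $|\eta-\eta_0|\le2\|A^{-1}\|\,|Qa_0|$. Moreover $\sqrt n\,Qa_0=O_{P_{OW}}(1)$, by the central limit theorem and Theorem \ref{ThmMean}. Substituting in \eqref{root},
\[
\sqrt n(\eta-\eta_0)=-A^{-1}\sqrt n\,Qa_0+o_{P_{OW}}(1).
\]
Take the first $p$ coordinates. The case $Q=\Pn$ is (a), and the difference of the two cases is (b).

The first two assertions of (c) follow from the central limit theorem and Theorem \ref{ThmMean}, applied to $-M_{\theta_0}^{-1}\lambda$. Finally, adding the remainder $R_n$ of (b) moves the conditional law by at most $\E_W(2\wedge|R_n|)$ in bounded Lipschitz distance. The expectation of this bound tends to zero, which proves the last assertion.
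\end{proof}

\begin{assumption}[Further Assumptions for Theorem \ref{ThmAS}]\label{assAS}\leavevmode
\begin{enumerate}
\item Part 2 of Assumption \ref{assMain} holds with $\partial m(\cdot\,;\theta,h)/\partial h^\top$ in place of $\partial m(\cdot\,;\theta_0,h)/\partial h^\top$.
\item For almost every data sequence, $\hat\eta_n\to\eta_0$, and $\hat\eta_{n,BB}\to\eta_0$ in $P_W$-probability.
\end{enumerate}
\end{assumption}

\begin{proof}[Proof of Theorem \ref{ThmAS}]
Let $\F$ be the enlarged class, and shrink $N$ so that $\omega$ is bounded. We shall show that, almost surely,
\begin{equation}\label{two}
\E_W(1\wedge\Delta_n)\to0\qquad\text{and}\qquad \Pn|a_{\hat\eta_n}-a_0|^2\to0 .
\end{equation}
Grant this, and fix a data sequence for which \eqref{two}, part 2 of Assumption \ref{assAS} and the conclusion of Theorem \ref{ThmMean} for $a_0$ all hold. The path used for \eqref{linear} may now start at any $\eta'\in N$. Thus \eqref{linear} holds with $\eta'$ in place of $\eta_0$, provided $\omega$ is evaluated at $|\eta-\eta_0|+|\eta'-\eta_0|$. Taking $\eta'=\hat\eta_n$ gives
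\[
|\Pw a_{\hat\eta_n}+A(\hat\eta_{n,BB}-\hat\eta_n)|\le o_{P_W}(1)\,|\hat\eta_{n,BB}-\hat\eta_n|.
\]
For any $f$, the Dirichlet covariances give
\[
\E_W|\sqrt n(\Pw-\Pn)f|^2=\frac n{n+1}\Pn|f-\Pn f|^2\le\Pn|f|^2.
\]
Apply this to $f=a_{\hat\eta_n}-a_0$. As $\Pn a_{\hat\eta_n}=0$, it shows that $\sqrt n\,\Pw a_{\hat\eta_n}=\sqrt n(\Pw-\Pn)a_0+o_{P_W}(1)$, which is $O_{P_W}(1)$. The argument following \eqref{root} then yields
\[
\sqrt n(\hat\eta_{n,BB}-\hat\eta_n)=-A^{-1}\sqrt n(\Pw-\Pn)a_0+o_{P_W}(1),
\]
as required.

For the first limit in \eqref{two} we use the argument of \citet{Blackwell1962}. The right side of \eqref{cesaro} is $\E(C_n\mid\mathcal S_n)$, where $\mathcal S_n$ is the $\sigma$-field of events invariant under permutations of the first $n$ observations. For $n\ge K$, it is bounded by the backward martingale $\E(\sup_{k\ge K}C_k\mid\mathcal S_n)$, which converges almost surely and in mean. Its upper limit therefore has expectation at most $\E\sup_{k\ge K}C_k$, and this tends to zero as $K\to\infty$.

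For the second limit, \eqref{linear} with $Q=\delta_o$ gives $|a_\eta(o)-a_0(o)|\le G(o)|\eta-\eta_0|$ on $N$, where $G=\|A\|+d(D_1+\sup\omega)$ is integrable. If $P_OG^2<\infty$, the limit is immediate. The rest of the proof serves only to avoid that moment condition.

Write $G_i=G(O_i)$, $\zeta_i=a_0(O_i)$ and $S_n=\sum_{i\le n}\zeta_i$. By \eqref{linear} with $Q=\Pn$, almost surely $|\hat\eta_n-\eta_0|\le2\|A^{-1}\|\,|S_n|/n$ for large $n$. So $\Pn|a_{\hat\eta_n}-a_0|^2$ is eventually at most a constant multiple of
\begin{equation}\label{series}
n^{-3}\sum_{i\le n}G_i^2|\zeta_i|^2+\sum_{i\le n}G_i^2\,n^{-3}|S_n-\zeta_i|^2 .
\end{equation}
The first sum is at most $(\Pn G)^2\max_{i\le n}|\zeta_i|^2/n$, which tends to zero almost surely. In the second, the $i$th term tends to zero and is at most $G_i^2T_i$, where $T_i=\sup_{n\ge i}n^{-3}|S_n-\zeta_i|^2$ is independent of $G_i$. Doob's $L^2$ inequality on the blocks $2^ki\le n<2^{k+1}i$ gives
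\[
\E\,T_i\le\sum_{k\ge0}\frac{4\cdot2^{k+1}i\;P_O|a_0|^2}{(2^ki)^3}=\frac{\kappa^2}{i^2}
\]
for a constant $\kappa\ge0$. By Jensen's inequality given $G_i$, and the bound $\sum_{i\ge1}(1\wedge x^2/i^2)\le2x$ for $x\ge0$,
\[
\sum_i\E(1\wedge G_i^2T_i)\le P_O\sum_i(1\wedge\kappa^2G^2/i^2)\le2\kappa\,P_OG<\infty .
\]
Hence $\sum_iG_i^2T_i<\infty$ almost surely, and the second sum in \eqref{series} tends to zero by dominated convergence for series.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmPlugin}]
The derivation of \eqref{linear} applies to the first $p$ rows alone, and these do not involve $u$. For $(Q,\theta)$ equal to $(\Pn,\check\theta_n)$ or $(\Pw,\check\theta_{n,BB})$, it gives
\[
|Qm_0+M_{h_0}(\hat h-h_0)+M_{\theta_0}(\theta-\theta_0)|\le o_{P_{OW}}(1)\,\{|\theta-\theta_0|+|\hat h-h_0|\}.
\]
Both $Qm_0$ and $\hat h-h_0$ are $O_{P_{OW}}(n^{-1/2})$. Arguing as after \eqref{root},
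\[
\sqrt n(\theta-\theta_0)=-M_{\theta_0}^{-1}\sqrt n\,(Qm_0+M_{h_0}\Pn\psi)+o_{P_{OW}}(1).
\]
The case $Q=\Pn$ and the difference of the two cases are the two expansions.
\end{proof}

\end{document}
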